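# Spectral Retrieval Without a Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent semantic indexing (LSI) gives all terms and documents the same number of coordinates, and under this restriction the Eckart–Young–Mirsky theorem shows it to be optimal. Bast and Majumdar argued that no single dimension suits a whole collection. We develop the corresponding optimality theory for embeddings in which every term and every document has its *own* dimension, shorter vectors being padded with zeros. The term-document matrix is arbitrary.

For prescribed dimensions, we give an exact formula for the best spectral-norm error. For choosing the dimensions, we give a polynomial-time algorithm driven by the curves of relatedness scores. It exceeds a given spectral-norm error by a factor of at most $1+\delta$, and it uses at most $2+1/\delta$ times the minimum number of coordinates. Improving on the order $1/\delta$ is NP-hard. So is improving on the constant 2, if the Bansal–Khot variant of the Unique Games Conjecture holds. With the same slack $\delta\le1$ in the error, we obtain the factor $O(1/\delta)$ in expectation for the Frobenius norm, and $O(1/\delta^7)$ for every unitarily invariant norm with efficiently computable values and subgradients.

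**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models; F.2.1 [Numerical Algorithms and Problems]: Computations on Matrices

**General Terms:** Algorithms, Theory

**Keywords:** Latent Semantic Indexing, Mixed-Dimension Embeddings, Eckart–Young Theorem, Curve of Relatedness Scores

## 1. INTRODUCTION

Latent semantic indexing [12] represents terms and documents by vectors of some dimension $k$, whose dot products approximate the entries of the term-document matrix. The vectors come from a truncated singular value decomposition (SVD). By the Eckart–Young–Mirsky theorem [20], no other vectors of that dimension do better in any unitarily invariant norm. The classical explanations of LSI [21] [2] add the hypothesis that the matrix is close to one of rank $k$.

Bast and Majumdar [6] questioned this hypothesis. They followed the relatedness score of a term pair as $k$ varies, and found that different pairs need very different dimensions. Their remedy was to use the whole *curve of relatedness scores* instead of one value of $k$. Variable dimensions have since become a practical tool for saving memory in embedding tables [16] [8]. But giving up the common dimension also gives up the theorem that justifies the SVD. How good can an embedding with variable dimensions be? Which terms need many coordinates? And can a spectral method find out?

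We answer these questions for arbitrary matrices, with no assumption on rank, spectral gaps or term frequencies. The *size* of an embedding is its total number of coordinates. Its quality is measured, as in the classical theory, by the norm of its error. We make no claims about retrieval precision.

Our first finding is that the Eckart–Young formula survives in the spectral norm. For any prescribed dimensions, the infimum of the error is the largest of certain singular values of submatrices (Theorem 1). The conditions on terms and on documents turn out to be independent of each other.

Our main finding is that the curves of [6] tell us how to choose the dimensions. We repeatedly charge each term its relatedness score with itself, and retire it once it has paid one unit. For a spectral-norm tolerance $\varepsilon$, this gives error at most $(1+\delta)\varepsilon$ and at most $2+1/\delta$ times the least size possible at error $\varepsilon$ (Theorem 2). Both summands are needed: the order $1/\delta$ unless P = NP (Theorem 5), and the 2 if the hypothesis of Bansal and Khot [4] holds as well (Theorem 6).

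For the Frobenius norm, a sampling algorithm achieves the factor $O(1/\delta)$ in expectation (Theorem 3). Finally, a factor $O(1/\delta^7)$ is achievable in every unitarily invariant norm whose values and subgradients can be computed efficiently (Theorem 4). This is a counterpart of Mirsky's theorem. None of these factors depends on the collection.

The closest earlier work is of three kinds. First, Ginart et al. [16] and Papageorgiou [22] allocate dimensions optimally among blocks that are given in advance and factored separately. We are given no blocks, and compete with all embeddings of the zero-padded form. For general prescribed supports, optimal factorization in the Frobenius norm is NP-hard [19].

Second, at error zero, choosing the dimensions is a minimum linear ordering problem for a rank function. This problem is NP-hard [15], and submodularity gives a 2-approximation [18]. At positive error submodularity fails: each of two equal rows of length $0.9\,\varepsilon$ has numerical rank 0, while together they have numerical rank 1.

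Third, our Lemma 1 is a matrix form of the Hankel-norm approximation theorem of Dewilde and van der Veen [13]. Theorem 1 applies it to embeddings. Other borrowed techniques are credited where they are used.

## 2. VIEWING LSI AS AN EMBEDDING WITH EQUAL DIMENSIONS

Throughout, $A$ is a real $m\times n$ matrix and $N=\min(m,n)$. We call its rows terms and its columns documents. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $r$th largest singular value is $\sigma_r$, taken to be zero if there is none, and the $r$th largest eigenvalue is $\lambda_r$. The submatrix with rows $R$ and columns $C$ is $A[R,C]$, where $*$ stands for all indices, and $P[R]$ abbreviates $P[R,R]$. Running times count operations on real numbers, with the SVD treated as exact.

DEFINITION 1. *An* embedding *with term dimensions $k_1,\dots,k_m\ge0$ and document dimensions $l_1,\dots,l_n\ge0$ is a pair of matrices $X,Y$ such that row $i$ of $X$ vanishes after its first $k_i$ entries, and row $j$ of $Y$ vanishes after its first $l_j$ entries. Its* size *is $\sum_i k_i+\sum_j l_j$, and its* error *is $A-XY^T$. For a given norm, $\mathrm{opt}(A,\varepsilon)$ is the least size of an embedding whose error has norm at most $\varepsilon$.*

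The pair $(i,j)$ is thus scored in dimension $\min(k_i,l_j)$. LSI is the case of equal dimensions. Rescaling terms or documents preserves the form of an embedding, so our results also cover errors weighted by term and document frequencies.

Given the dimensions, put
$$S_k=\{i:k_i\le k\},\qquad T_k=\{j:l_j\le k\}.$$
The rows $S_k$ of $XY^T$ have rank at most $k$, and so have its columns $T_k$. Hence
$$\sigma_{k+1}(A[S_k,*])\le\|A-XY^T\|,\qquad \sigma_{k+1}(A[*,T_k])\le\|A-XY^T\|.\tag{1}$$

One might hope to get a good embedding by cutting each LSI vector at a suitable place. To see that this fails, let $q\ge3$ and let $A$ be block diagonal, with a $q^2\times q^2$ block of ones and a block $2q^2I_q$. Giving the first coordinate to the block of ones yields an exact embedding of size $2q^2+q(q+3)\le4q^2$. The SVD puts that coordinate last. So for an error below 1, any common dimension needs size more than $2q^3$, and so does any individual truncation of the LSI vectors. The basis has to be chosen together with the dimensions.

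## 3. THE BEST ERROR FOR GIVEN DIMENSIONS

We show that (1) is the only obstacle.

THEOREM 1. *For every $A$ and all prescribed dimensions,*
$$\inf_{X,Y}\|A-XY^T\|=\max_{k\ge0}\ \max\bigl\{\sigma_{k+1}(A[S_k,*]),\ \sigma_{k+1}(A[*,T_k])\bigr\}.$$
*For every $\tau$ above this value, an embedding with these dimensions and error less than $\tau$ can be computed in polynomial time.*

*Remark.* For equal dimensions this is the Eckart–Young formula. In general the infimum need not be attained. For $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with dimensions $1,2$ on both sides it is zero, but $A$ has no LU decomposition.

### 3.1 Chains of submatrices

For use in Section 4.3, we allow the tolerance to depend on the direction.

DEFINITION 2. *For positive definite matrices $P$ and $Q$, let*
$$H(P,Q,E)=\begin{pmatrix}P&E\\E^T&Q\end{pmatrix}.$$
*The pair $(P,Q)$* dominates *$E$ if this matrix is positive definite, that is, if $\|P^{-1/2}EQ^{-1/2}\|<1$. We write $\nu_{P,Q}(R,C)$ for the number of nonpositive eigenvalues of $H(P[R],Q[C],A[R,C])$.*

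Equivalently, $\nu_{P,Q}(R,C)$ counts the singular values of $P[R]^{-1/2}A[R,C]Q[C]^{-1/2}$ that are at least 1. It does not grow when $P$ and $Q$ increase in the semidefinite order. If $(P,Q)$ dominates $E$, then
$$\nu_{P,Q}(R,C)\le\operatorname{rank}(A-E)[R,C],\tag{2}$$
because the quadratic forms for $A$ and for $E$ agree on all $(u,v)$ with $v$ in the kernel of that submatrix. Along a chain, a single $E$ gives equality.

LEMMA 1. *Let $R_1\subseteq\dots\subseteq R_q$ and $C_1\supseteq\dots\supseteq C_q$. One can compute a matrix $E$ dominated by $(P,Q)$ such that $\operatorname{rank}(A-E)[R_t,C_t]\le\nu_{P,Q}(R_t,C_t)$ for all $t$.*

PROOF. We use the indefinite-metric method of Ball and Helton [3]. On $\mathbb R^n\oplus\mathbb R^m$ consider the form $x^TQx-y^TP^{-1}y$. Call a subspace *positive* if the form is positive definite on it. The subspaces
$$L_t=\{(x,y): x\text{ is supported on }C_t,\ \ y=Ax\text{ on }R_t\}$$
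decrease with $t$.

For $x$ supported on $C_t$, let $w$ be the restriction of $Ax$ to $R_t$, and let $y=P[*,R_t]P[R_t]^{-1}w$. Then $(x,y)\in L_t$ and $y^TP^{-1}y=w^TP[R_t]^{-1}w$. By the description of $\nu$ through singular values, $L_t$ contains a positive subspace of dimension $|C_t|-\nu_{P,Q}(R_t,C_t)$.

Within any space, a positive subspace extends to one of the largest possible dimension: diagonalize the form on its complement with respect to the form, and add the positive directions. Do this successively in $L_q,\dots,L_1$, and finally in the whole space. The result is a positive subspace of dimension $n$ that meets each $L_t$ in dimension at least $|C_t|-\nu_{P,Q}(R_t,C_t)$.

This subspace contains no nonzero vector $(0,y)$, so it is the graph of a matrix $E$. Positivity says that $(P,Q)$ dominates $E$. Finally, $(x,Ex)\in L_t$ means that $x$ is supported on $C_t$ and lies in the kernel of $(A-E)[R_t,C_t]$. This gives the rank bound. □

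### 3.2 From ranks to coordinates

LEMMA 2. *Suppose that the prescribed dimensions satisfy $\nu_{P,Q}(S_k,*)\le k$ and $\nu_{P,Q}(*,T_k)\le k$ for all $k\ge0$. Then one can compute an embedding with these dimensions whose error is dominated by $(P,Q)$.*

PROOF. Let $K$ be the largest dimension. Apply Lemma 1 to the chain
$$(S_0,*),\ \dots,\ (S_K,*)=(*,T_K),\ \dots,\ (*,T_0),$$
and let $M=A-E$. Then $M$ has rank at most $K$. Take a full-rank factorization of $M$ and pad it with zero columns, to get $M=X_0Y_0^T$ with $K$ columns in each factor.

The matrix $X_0[S_k,*]$ has the same rank as $M[S_k,*]$, which is at most $k$. Choosing a basis adapted to these nested row spaces gives $X_0=X_1F$, where $X_1$ has the prescribed term dimensions. In the same way $Y_0=Y_1G$, where $Y_1$ has the prescribed document dimensions.

For all but at most $K^2$ values of $\eta$, the leading principal minors of $FG^T+\eta I$ are nonzero. Then $FG^T+\eta I=LU$, with $L$ lower and $U$ upper triangular. Multiplying a row on the right by a lower triangular matrix preserves its trailing zeros. So $X=X_1L$ and $Y=Y_1U^T$ have the prescribed dimensions, and their error is $E-\eta X_1Y_1^T$. For small $\eta$ this is still dominated. □

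PROOF OF THEOREM 1. The lower bound is (1). For the upper bound, apply Lemma 2 with $P=\tau I$ and $Q=\tau I$. □

## 4. DIMENSIONLESS ALGORITHMS

We now let the algorithm choose the dimensions. Its input is $A$, a tolerance $\varepsilon>0$, and a slack $\delta>0$. Stars mark quantities that belong to a competing embedding.

### 4.1 Algorithm DS: the spectral norm

If $u_{ir}$ are the entries of the left singular vectors, the curve of relatedness scores of terms $i$ and $j$ is $k\mapsto\sum_{r\le k}u_{ir}u_{jr}$ [6]. We need only the curve of each term with itself. Let $\tau=(1+\delta)\varepsilon$.

1. Make all terms *active*, and give each a credit of 1.
2. Let $K$ be the number of singular values of the active rows that are at least $\tau$. If $K=0$, give all active terms dimension 0 and go to step 4.
3. From the SVD of the active rows, compute the scores $\ell_i=\sum_{r\le K}u_{ir}^2$. Subtract $\Delta\ell_i$ from the credit of each active term, with $\Delta\ge0$ as large as the credits allow. Deactivate one term whose credit is zero, give it dimension $K$, and return to step 2.
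4. Treat the documents in the same way, starting from $A^T$. Then compute the embedding by Theorem 1.

The credits follow the local-ratio method [5]. Related scores are used to filter outliers in [14]. The next lemma says that the scores fall on terms to which *every* good embedding must give many coordinates.

LEMMA 3. *Let $\sigma_K(M)\ge\tau>\varepsilon$, and let $\ell_i$ be the scores of $M$ at dimension $K$. If a set $G$ of rows satisfies $\sigma_{k+1}(M[G,*])\le\varepsilon$, then*
$$\sum_{i\notin G}\ell_i\ \ge\ (1-\varepsilon^2/\tau^2)(K-k).$$

PROOF. Let $U,\Sigma,V$ contain the top $K$ singular vectors and values, so that $U=MV\Sigma^{-1}$. The rows $G$ of $U$ form the matrix $U_G=M[G,*]V\Sigma^{-1}$, and so $\sigma_{k+1}(U_G)\le\varepsilon/\tau$. Hence the positive semidefinite matrix $I-U_G^TU_G$ has at least $K-k$ eigenvalues that are at least $1-\varepsilon^2/\tau^2$. Its trace is the sum in question. □

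THEOREM 2. *In the spectral norm, DS returns an embedding with error less than $(1+\delta)\varepsilon$ and size at most $(2+1/\delta)\,\mathrm{opt}(A,\varepsilon)$. Moreover, for every embedding with error at most $\varepsilon$ and every $k\ge0$,*
$$|\{i:k_i>2k\}|\ \le\ (2+1/\delta)\,|\{i:k_i^*>k\}|,$$
*and likewise for the documents.*

PROOF. Deleting a row increases no singular value, so $K$ never increases. Therefore $S_k$ is the active set at the first moment at which $K\le k$, and $\sigma_{k+1}(A[S_k,*])<\tau$. The same holds for the documents, and Theorem 1 gives the error bound.

Let $p=1-\varepsilon^2/\tau^2$, and note that $2/p=2+2/(2\delta+\delta^2)\le2+1/\delta$. Let $K_t,\Delta_t,\ell_i^t$ be the values in round $t$, with $\ell_i^t=0$ for inactive terms. Then $\sum_i\ell_i^t=K_t$. Each term pays at most 1 in total. A term with $k_i>0$ pays exactly 1, and does so in rounds with $K_t\ge k_i$.

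By (1), Lemma 3 applies in every round, with $G$ the set of active terms that have $k_i^*\le k$. Writing $z_+=\max(z,0)$, we get
$$\begin{aligned}|\{i:k_i^*>k\}|&\ \ge\ \sum_t\Delta_t\sum_{i:\,k_i^*>k}\ell_i^t\ \ge\ p\sum_t\Delta_t(K_t-k)_+\\&\ =\ p\sum_i\sum_t\Delta_t\ell_i^t\,(1-k/K_t)_+\ \ge\ p\sum_{i:\,k_i>k}(1-k/k_i).\end{aligned}$$
Each term with $k_i>2k$ contributes at least $1/2$ to the last sum, which proves the second claim. Summing over all $k\ge0$ gives $\sum_ik_i^*\ge\frac p2\sum_ik_i$. Adding the same inequality for the documents proves the size bound. □

Up to the stated factors, DS thus competes with all embeddings at all scales at once. In this sense a collection has a natural *distribution* of dimensions at each tolerance, even when it has no natural single dimension.

### 4.2 Algorithm DF: the Frobenius norm

Here we use the sample-and-discard technique of [11], with a parameter $\lambda>0$.

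1. Give *level* 0 to all terms whose row has squared length at most $\lambda$, and put $V_0=\{0\}$.
2. For $s=1,2,\dots$, let $R_s$ be the set of terms without a level. Sample $8\cdot2^s$ of them uniformly without replacement, or take all if there are fewer. Let $V_s$ be the span of the sampled rows. Give level $s$ to every term of $R_s$ whose row has squared distance at most $\lambda2^s$ from $V_s$.
3. Assign levels to the documents in the same way.
4. For each $s$ form two blocks: terms of level $s$ with documents of level at least $s$, and documents of level $s$ with terms of level above $s$. Replace each block by its truncated SVD of rank at most $9\cdot2^s$, or by zero if $s=0$.

The blocks partition the entries of $A$. Give each block its own coordinates, in the order of increasing $s$. A term or document of level $s$ occurs only in blocks of index at most $s$. Its dimension is therefore at most $36\cdot2^s$, and is 0 if $s=0$.

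THEOREM 3. *Suppose that some embedding of size at most $B$ has squared Frobenius error at most $\varepsilon^2$. Then DF returns an embedding with squared error at most $\varepsilon^2+\lambda B$ and expected size at most $288(B+8\varepsilon^2/\lambda)$. For $B\ge1$, $\delta\le1$ and $\lambda=\delta\varepsilon^2/B$, the error is at most $(1+\delta)\varepsilon$ and the expected size is $O(B/\delta)$.*

PROOF. Consider the block formed by the terms of level $s$. Approximate row $i$ by the competitor's row if $k_i^*<2^s$, and by its projection onto $V_s$ otherwise. This approximation has rank at most $9\cdot2^s$, and rank 0 if $s=0$, so the truncated SVD is at least as good. A row of the second kind contributes squared error at most $\lambda2^s\le\lambda k_i^*$. The other blocks are handled by columns. Summing over all blocks proves the error bound.

For the size, let $f_i$ be the competitor's squared error in row $i$, and let $c_i=k_i^*+4f_i/\lambda$. Call $i$ *cheap* in round $s$ if $c_i<2^s$. Terms with $c_i<1$ receive level 0, so $|R_1|\le|\{i:c_i\ge1\}|$.

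Fix $s\ge1$, and put $k=2^s$ and $d=\lambda2^s$. We claim that in any set of cheap rows, at most $2k$ have squared distance more than $d$ from the span of the others. Let $M$ consist of $r>k$ such rows. The diagonal entries of $(MM^T)^{-1}$ are the reciprocal squared distances of each row from the other rows of $M$, so $\sum_j\sigma_j(M)^{-2}\le r/d$. The competitor approximates $M$ with rank at most $k$, so $\sum_{j>k}\sigma_j(M)^2\le rd/4$. By Cauchy's inequality, $(r-k)^2\le r^2/4$, which proves the claim.

If the sample is not all of $R_s$, add one more random term of $R_s$ to it. Given the enlarged sample, the extra term is uniformly distributed in it. By the claim, it is cheap and remains without a level with probability at most $2k/(8k+1)\le1/4$. Hence
$$\mathbb E|R_{s+1}|\le|\{i:c_i\ge2^s\}|+\tfrac14\mathbb E|R_s|.$$
The finite sum $Z=\sum_{s\ge1}2^s\,\mathbb E|R_s|$ therefore satisfies $Z\le4\sum_ic_i+Z/2$. So the expected sum of the term dimensions is at most $36Z\le288\sum_ic_i$. Adding the bound for the documents completes the proof. □

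### 4.3 Algorithm DU: every unitarily invariant norm

A unitarily invariant norm $\|\cdot\|_\Phi$ applies a symmetric norm $\Phi$ on $\mathbb R^N$ to the singular values. We normalize it so that $\Phi(1,0,\dots,0)=1$. We extend $\Phi$ to longer vectors, and $\|\cdot\|_\Phi$ to larger matrices, by using the $N$ entries of largest absolute value.

THEOREM 4. *Suppose that values and subgradients of $\Phi$ can be computed in polynomial time, and let $\delta\le1$. In time polynomial in $m$, $n$ and $1/\delta$, one can compute an embedding with $\|A-XY^T\|_\Phi\le(1+\delta)\varepsilon$ and size $O(\delta^{-7})\,\mathrm{opt}(A,\varepsilon)$. The implied constant is absolute.*

This covers the nuclear norm and all other Schatten and Ky Fan norms.

We use two facts due to Ky Fan. First, $\Phi$ is monotone under weak majorization, that is, under termwise comparison of the partial sums of decreasingly sorted nonnegative vectors. Second, the sum of the $r$ largest eigenvalues of a symmetric matrix is its largest trace on an $r$-dimensional subspace.

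If $(P,Q)$ dominates $E$, then $2u^TEv\le u^TPu+v^TQv$ for all $u,v$. Summing this over the leading singular vectors of $E$ and using the two facts gives
$$\|E\|_\Phi\le\tfrac12\bigl(\|P\|_\Phi+\|Q\|_\Phi\bigr).\tag{3}$$

We therefore search for dimensions together with a pair $(P,Q)$ of small norm, and then apply Lemma 2. To keep the search well conditioned, we add a multiple of the identity to $P$ and $Q$ at each scale. In a norm such as the nuclear norm, these multiples are far too expensive to keep. The next lemma replaces them by matrices of low rank.

LEMMA 4. *Let $(S'_k)$ and $(T'_k)$ be increasing sequences of sets of terms and of documents. Let $g\ge1$ be an integer, and let $\eta_0\ge\dots\ge\eta_{N-1}>0$. Say that a pair* passes test $k$ *if its counts $\nu(S'_k,*)$ and $\nu(*,T'_k)$ are at most $gk$.*

*Suppose that $P,Q$ are positive definite and that $(P+\eta_kI,Q+\eta_kI)$ passes test $k$ for each $k<N$. Then one can compute a single pair that passes all tests, by adding to $P$ and to $Q$ positive semidefinite matrices of norm at most $16g\,\Phi(\eta)$.*

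PROOF. Round each $\eta_k$ up to an integer power of two. Split $\{0,\dots,N-1\}$ into maximal intervals $[a,b)$ on which the rounded value is a constant $\bar\eta$. We process the intervals from last to first. Before treating $[a,b)$, we have a pair $(P',Q')\succeq(P,Q)$ that passes all tests $k\ge b$. Initially this holds because $\nu\le N$.

Let $A'=A[S'_b,*]$. Apply Lemma 1 to $A'$, with the pair $(P'[S'_b]+\bar\eta I,\,Q'+\bar\eta I)$ and the chain $(S'_a,*),\dots,(S'_b,*)$. We get a matrix $E$ with
$$\operatorname{rank}(A'-E)[S'_k,*]\le gk\qquad(a\le k\le b),$$
such that all eigenvalues of $H=H(P'[S'_b],Q',E)$ exceed $-\bar\eta$.

The form $H(P'[S'_b],Q',A')$ has at most $gb$ nonpositive eigenvalues, and it agrees with $H$ on a subspace of codimension at most $gb$. So $H$ has at most $2gb$ nonpositive eigenvalues. If $\Pi$ is the orthogonal projector onto their eigenvectors, then $H+\bar\eta\Pi\succ0$.

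Project the range of $\Pi$ to the term coordinates and to the document coordinates, and let $\Pi_1,\Pi_2$ be the orthogonal projectors onto the two images. They have rank at most $2gb$, and $\Pi\preceq\Pi_1\oplus\Pi_2$. Add $\bar\eta\Pi_1$ to $P'[S'_b]$ and $\bar\eta\Pi_2$ to $Q'$. Now $E$ is dominated, so (2) gives $\nu(S'_k,*)\le gk$ on $[a,b)$. Treat the sets $T'_k$ in the same way. By monotonicity, the earlier tests are still passed.

For each interval we have added to $P$ two projectors of rank at most $2gb$, each multiplied by $\bar\eta$. Let $w=\sum\bar\eta\,\mathbf 1_{[0,b)}$, summed over the intervals. The values $\bar\eta$ are distinct powers of two, so $w_k\le4\eta_k$. By Ky Fan's second fact, the eigenvalues of the total addition are weakly majorized by the vector consisting of $2g$ copies of $2w$. Its norm is at most $4g\,\Phi(w)\le16g\,\Phi(\eta)$. The same holds for $Q$. □

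We now describe DU. It is a round-or-cut scheme in the sense of [10], run with Agmon's relaxation method [1]. Scale $A$ so that $\varepsilon=1$, fix a size bound $B$, and put
$$\gamma=\delta/16,\qquad g=\lceil3/\gamma\rceil,\qquad\alpha=\gamma/(80g),\qquad\theta=\gamma^4\alpha/3.$$

A *candidate* is a tuple $\omega=(P,Q,e,x)$. Here $P,Q\succeq0$, the vector $e$ satisfies $e_0\ge\dots\ge e_{N-1}\ge0$, and $x$ assigns nonnegative numbers of sum at most $B$ to the terms and documents. The candidates form a closed convex set.

An embedding of size at most $B$, with error $E^*$ of norm at most 1, gives a *target* candidate $\omega^*$. It consists of $P^*=(E^*E^{*T})^{1/2}$, $Q^*=(E^{*T}E^*)^{1/2}$, the values $e_k^*=\sigma_{k+1}(E^*)$, and the dimensions as $x^*$.

For a candidate $\omega$, let $S'_k$ and $T'_k$ be the terms and documents with $\lfloor x_i/\theta\rfloor\le k$. For $0\le k<N$, put
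$$\mu_k=e_k+\lambda_{k+1}(P)+\lambda_{k+1}(Q)+1/N,$$
$$\bar P=(1+12\gamma)P+(\gamma/N)I,\qquad P_k=\bar P+\alpha\mu_kI,$$
and define $\bar Q$ and $Q_k$ likewise. We *accept* $\omega$ if $\|P\|_\Phi$, $\|Q\|_\Phi$ and $\Phi(e)$ are at most $1+\gamma$, and $(P_k,Q_k)$ passes test $k$ for every $k<N$.

LEMMA 5. *If $\omega$ is not accepted, one can compute a linear function $f$ such that $f(\omega^*)\ge f(\omega)+\gamma$ for every target $\omega^*$. The length of its gradient is bounded by a polynomial in $N$ and $1/\delta$.*

PROOF. If one of the three norms exceeds $1+\gamma$, take the negative of a subgradient of that norm. Its length is at most $\sqrt N$.

Otherwise some test $k$ fails. By symmetry, assume that $K=\nu_{P_k,Q_k}(S'_k,*)>gk$. The SVD of $P_k[S'_k]^{-1/2}A[S'_k,*]Q_k^{-1/2}$ yields matrices $U,V$ with $K$ columns and a diagonal $\Sigma\succeq I$, such that $U$ vanishes outside the rows $S'_k$ and
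$$U^TP_kU=V^TQ_kV=I,\qquad AV\Sigma^{-1}=P_kU\ \text{ on the rows }S'_k.$$
In particular, $\|U\|_F^2$ and $\|V\|_F^2$ are at most $K/(\alpha\mu_k)$. With $U_i$ denoting row $i$ of $U$, define
$$f(P',Q',e',x')=\frac{\operatorname{tr}U^TP'U+\operatorname{tr}V^TQ'V}{2K}+\gamma\,\frac{e'_k}{\mu_k}+\gamma\,\frac{\sum_ix'_i|U_i|^2}{\theta(k+1)\|U\|_F^2}.$$
Since $\mu_k\ge1/N$, the gradient is polynomially bounded. Since $x_i<\theta(k+1)$ on $S'_k$,
$$f(\omega)\le(1+12\gamma)^{-1}+2\gamma\le1-4\gamma.$$

It remains to show that $f(\omega^*)\ge1-3\gamma$. We may assume $f(\omega^*)<1$, so that each of its three nonnegative summands is less than 1. Let $D$ be the diagonal projector onto the terms with $k_i^*>k$. We then have
$$\operatorname{tr}V^TQ^*V\le2K,\qquad e_k^*\le\mu_k/\gamma,\qquad\|DU\|_F^2\le\frac\theta\gamma\|U\|_F^2\le\frac{\gamma^3K}{3\mu_k}.$$
Because $(I-D)U$ vanishes outside $S'_k$,
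$$\begin{aligned}I&=U^TDP_kU+U^T(I-D)AV\Sigma^{-1}\\&=U^TDP_kU+U^T(I-D)(A-E^*)V\Sigma^{-1}+U^TE^*V\Sigma^{-1}-U^TDE^*V\Sigma^{-1}.\end{aligned}$$

The second summand has rank at most $k$. Let $P^\flat$ and $E^\flat$ arise from $P_k$ and $E^*$ by setting the $k$ largest singular values to zero. Substituting them in the first and the last summand changes the sum by a matrix of rank at most $2k$. The $K\times K$ identity minus a matrix of rank at most $3k$ has nuclear norm at least $K-3k\ge(1-\gamma)K$. Hence
$$(1-\gamma)K\le\|U^TDP^\flat U\|_*+\|U^TE^*V\|_*+\|U^TDE^\flat V\|_*.$$

Split $P^\flat$, $E^*$ and $E^\flat$ into two factors each, by taking square roots of their singular values, and use $\|MM'\|_*\le\|M\|_F\|M'\|_F$. Since $\|P^\flat\|\le3\mu_k$, this gives
$$\begin{aligned}\|U^TDP^\flat U\|_*&\le\sqrt{3\mu_k}\,\|DU\|_F\sqrt K\le\gamma K,\\ \|U^TE^*V\|_*&\le\sqrt{\operatorname{tr}U^TP^*U\cdot\operatorname{tr}V^TQ^*V}\le Kf(\omega^*),\\ \|U^TDE^\flat V\|_*&\le\sqrt{e_k^*}\,\|DU\|_F\sqrt{2K}\le\gamma K.\end{aligned}$$
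Thus $f(\omega^*)\ge1-3\gamma$. □

PROOF OF THEOREM 4. Start with $\omega=0$. While $\omega$ is not accepted, add $\gamma\nabla f/|\nabla f|^2$ to it and move to the nearest candidate. This projection amounts to clipping eigenvalues, isotonic regression, and projection onto a simplex.

By Lemma 5, each step lowers the squared Euclidean distance to a target by at least $\gamma^2/|\nabla f|^2$. Initially this squared distance is at most $3N+B^2$. So if $B\ge\mathrm{opt}(A,\varepsilon)$, a candidate is accepted within a known polynomial number of steps. Try $B=0,1,2,\dots$ with this limit on the steps. Some $B\le\mathrm{opt}(A,\varepsilon)\le(m+n)N$ succeeds.

For the accepted candidate, $\Phi(\mu)\le3(1+\gamma)+1\le5$. Apply Lemma 4 to $\bar P,\bar Q$ with $\eta=\alpha\mu$. It gives a pair that passes all tests and whose two norms are at most
$$(1+12\gamma)(1+\gamma)+\gamma+80g\alpha\le1+16\gamma=1+\delta.$$
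Give each term and each document the dimension $g\lfloor x_i/\theta\rfloor$. Then $S_k=S'_{\lfloor k/g\rfloor}$ and $T_k=T'_{\lfloor k/g\rfloor}$, so Lemma 2 applies. By (3), the error is at most $1+\delta$. The size is at most $gB/\theta=O(B/\delta^7)$. □

### 4.4 Computational complexity

DS needs $O(m+n)$ singular value decompositions, followed by the linear algebra of Section 3. DF is much cheaper. It needs $O(\log(m+n))$ sampling rounds and the same order of truncated SVDs, on disjoint blocks of $A$. If $B$ is unknown, one runs DF for $B=1,2,4,\dots$ and keeps the smallest output whose error is acceptable. The polynomial and the constants for DU are large, so its interest is theoretical.

## 5. THE LIMITS OF EFFICIENT ALGORITHMS

We show that neither summand of the factor $2+1/\delta$ can be removed.

### 5.1 Small slack

THEOREM 5. *For every fixed $0<\delta\le10^{-6}$, it is NP-hard to distinguish, in the spectral norm, between $\mathrm{opt}(A,\varepsilon)\le B$ and $\mathrm{opt}(A,(1+\delta)\varepsilon)>10^{-6}B/\delta$.*

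We reduce from Smooth Label Cover. An instance is a regular graph on a vertex set $V$, together with a map $\pi_{ev}$ on the labels $\{1,\dots,R\}$ for every edge $e$ and each of its endpoints $v$. A labeling of the vertices *satisfies* an edge if the two maps send the labels of its endpoints to the same value.

The following is proved in [17]; we use the form in [9, Theorem 2.1]. For all $\zeta,\gamma>0$ there are constants $R$ and $t$, with $t$ depending only on $\zeta$, such that it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies less than a fraction $\zeta$. This holds for instances with two properties:

- Every map is at most $t$-to-one.
- For every vertex $v$ and any two distinct labels, at most a fraction $\gamma$ of the edges at $v$ map these labels to the same value.

The linear constraints and the final decoding below follow [9].

PROOF. Let $h=\lfloor1/(2400\delta)\rfloor$, so that $p=(1+\delta)^2-1\le1/(800h)$. Put $\beta=1/(24h)$ and $\zeta=\frac12(\beta^2/400)^2$, which determines $t$. Then put $d=1600t^2/\beta^2$ and $\gamma=1/(4d^2)$.

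*The matrix.* Consider families of vectors $c_v\in\mathbb R^R$, one for each vertex, such that $\sum_ac_{va}=1$ and
$$\sum_{a:\,\pi_{eu}(a)=j}c_{ua}=\sum_{a:\,\pi_{ev}(a)=j}c_{va}\qquad\text{for all edges }e=\{u,v\}\text{ and all }j.\tag{4}$$
The terms are the pairs $(v,\xi)$ with $\xi\in\{1,\dots,h\}^R$. Let $m$ be their number, and let $s=m/h$. Each family defines a vector $z\in\mathbb R^m$ by
$$z_{v,\xi}=\sum_{a:\,\xi_a=1}c_{va}.$$
These vectors form an affine space $Z$. A labeling that satisfies all edges gives, through unit vectors $c_v$, a 0-1 vector in $Z$ with $s$ ones.

If $Z$ has no vector of squared length at most $s$, we can therefore reject the instance outright. Otherwise write $Z=b+L$, where $b$ is orthogonal to the subspace $L$ and $|b|^2\le s$. Let $\Pi$ be the orthogonal projector onto $L$, and set
$$\varepsilon=\lceil\sqrt s\rceil,\qquad A=[\,b\ \mid\ \varepsilon(I-\Pi)\,],\qquad B=s+1.$$
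These data are rational and computable in polynomial time, and $s\le\varepsilon^2\le2s$.

*A satisfying labeling gives a small embedding.* Let $z\in Z$ be its 0-1 vector. The matrix $[\,z\mid0\,]$ has an exact embedding of size $s+1$. The error $[\,b-z\mid\varepsilon(I-\Pi)\,]$ has norm at most $\varepsilon$, because $b-z\in L$ and $|b-z|^2\le s$.

*A small embedding gives a nearly sparse vector.* Suppose that some embedding of size at most $m/100$ has error at most $(1+\delta)\varepsilon$. Let $S$ be its set of terms of dimension 0. By (1), every $x$ supported on $S$ satisfies
$$(b^Tx)^2\le\varepsilon^2\bigl(|\Pi x|^2+p|x|^2\bigr).$$
So the linear functional $(\Pi x,\sqrt p\,x)\mapsto b^Tx$ has norm at most $\varepsilon$. It is represented by some $(y,w)\in L\oplus\mathbb R^S$ with $|y|^2+|w|^2\le2s$, which means that $b=y+\sqrt p\,w$ on $S$.

The vector $z=b-y$ lies in $Z$. It satisfies $|z|^2\le3s$, and its restriction to $S$ has squared length at most $2ps$. Hence at most $m/100+8ph^2s\le m/50$ of its entries are at least $1/(2h)$. Let $(c_v)$ be a family that defines $z$.

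*Most vertices have a large coefficient.* For random $\xi$, the entry $z_{v,\xi}$ has mean $1/h$ and variance $\sigma^2\ge|c_v|^2/(2h)$. The average of $|c_v|^2$ is therefore at most 6, and at most 6% of the vertices have $|c_v|^2>100$.

Suppose next that $|c_{va}|<\beta$ for all $a$. If $\sigma\le1/(4h)$, Chebyshev's inequality gives $\Pr[z_{v,\xi}\ge1/(2h)]\ge3/4$. Otherwise we use the Berry–Esseen theorem. For a sum of independent centered variables bounded by $\beta$, it bounds the deviation of the distribution function from the normal one by $\beta/\sigma\le1/6$. Thus $\Pr[z_{v,\xi}\ge1/h]\ge1/3$. In both cases a third of the entries of $v$ are at least $1/(2h)$, so at most 6% of the vertices are of this kind.

Call the remaining vertices *good*. They make up at least 88%, and each has $|c_v|^2\le100$ and some $|c_{va}|\ge\beta$.

*Decoding.* For a good vertex $v$, the set $\Gamma_v=\{a:|c_{va}|\ge\beta/(4t)\}$ has at most $d$ elements. The map $\pi_{ev}$ fails to be injective on $\Gamma_v$ for at most a fraction $\gamma d^2/2=1/8$ of the edges at $v$. By regularity, a fraction of at least $1-0.24-0.25>1/2$ of the edges has two good endpoints and two such injective maps.

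Take such an edge $e=\{u,v\}$ and a label $a$ with $|c_{ua}|\ge\beta$. For $j=\pi_{eu}(a)$, the left side of (4) has absolute value at least $3\beta/4$. On the right side, at most one label belongs to $\Gamma_v$, and the others contribute at most $\beta/4$. So some label $a'$ with $\pi_{ev}(a')=j$ has $|c_{va'}|\ge\beta/2$.

Give each good vertex a random label among those with $|c_{va}|\ge\beta/2$. There are at most $400/\beta^2$ of these, so in expectation at least a fraction $\zeta$ of the edges is satisfied. Consequently, for a no-instance,
$$\mathrm{opt}(A,(1+\delta)\varepsilon)>m/100\ge hB/200\ge10^{-6}B/\delta.\qquad\square$$

### 5.2 Large slack

Bansal and Khot [4] proved the following under their variant of the Unique Games Conjecture; see [7, Hypothesis 3 and Theorem 4]. Let $q$ be a positive integer and $\eta=1/q$. Given a bipartite graph with sides $V$ and $W$ of size $n$, it is NP-hard to distinguish between two cases:

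(a) There are partitions $V_1,\dots,V_q$ and $W_1,\dots,W_q$ into parts of size at least $(1-\eta)n/q$, such that all neighbors of $W_j$ lie in $V_1\cup\dots\cup V_j$.

(b) Any $\eta n$ vertices of $V$ and any $\eta n$ vertices of $W$ are joined by an edge.

THEOREM 6. *Assume the hypothesis of Bansal and Khot, and fix $C\ge1$ and $\rho<2$. For every normalized unitarily invariant norm, it is NP-hard to distinguish between $\mathrm{opt}(A,\varepsilon)\le B$ and $\mathrm{opt}(A,C\varepsilon)>\rho B$.*

PROOF. The documents are the vertices of $V$. The terms are the pairs $(w,t)$ with $w\in W$ and $1\le t\le n^2$. Row $(w,t)$ has the entry $t^{r-1}$ at the $r$th neighbor of $w$, and zeros elsewhere. By Vandermonde's determinant, any $n$ rows belonging to $w$ span all vectors supported on its neighbors.

In case (a), order the documents by their parts and take $X=A$ and $Y=I$. A term from $W_j$ has dimension at most $(j/q+\eta)n$. This exact embedding has size at most $B=(\frac12+3\eta)n^4+n^2$.

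In case (b), any $\eta n^3+n^2$ terms include $n$ terms for each of at least $\eta n$ vertices $w$. These vertices have more than $(1-\eta)n$ neighbors, so the corresponding rows have rank more than $(1-\eta)n$.

For an integer matrix, the product of the squared nonzero singular values is a positive integer. So every nonzero singular value of a submatrix of $A$ is at least $(1+\|A\|_F)^{-n}$. Choose a rational $\varepsilon>0$ of polynomial bit length such that $C\varepsilon$ is below this bound.

Every normalized unitarily invariant norm is at least the spectral norm. By (1), an embedding with error at most $C\varepsilon$ therefore has fewer than $\eta n^3+n^2$ terms of dimension at most $(1-\eta)n$. Its size is at least $(1-\eta-1/n)(1-\eta)n^4$. For small $\eta$ and large $n$, this exceeds $\rho B$. □

## 6. CONCLUSIONS AND OUTLOOK

A common dimension is not needed for spectral methods to be provably near-optimal. When every term and document has its own dimension, the best spectral-norm error is still given by singular values. The curves of relatedness scores then select dimensions whose total is within $2+1/\delta$ of the minimum, at slack $1+\delta$ in the error. Factors that depend only on $\delta$ are achievable in all unitarily invariant norms with efficiently computable values and subgradients.

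Several questions remain. Our lower bound of order $1/\delta$ concerns the spectral norm only. We do not know whether it holds for the Frobenius norm, or whether the exponent 7 in Theorem 4 can be lowered to 1. It would also be useful to obtain the guarantee of DS from a few truncated SVDs. Finally, whether the dimensions chosen here improve retrieval precision, as the dimensionless algorithms of [6] did, is a question for experiments.
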